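# Lossless Decompression at the Speed of Sampling with Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Larger generative models compress better, but the decoder pays for their size. With a Probabilistic Circuit (PC) $p$ over $D$ variables, existing codes that approach the ideal length $I(\mathbf x)=\log(1/p(\mathbf x))$ evaluate the circuit during decompression, which takes time at least proportional to its size $|p|$. We show that this evaluation can be avoided. For every smooth and decomposable PC and every fixed $\varepsilon>0$, polynomial-time preprocessing of the model yields a code that spends $I(\mathbf x)+O\big(D^{\varepsilon}(\sqrt{I(\mathbf x)\log|p|}+\log|p|)\big)$ bits on every single sample. Encoding takes time nearly linear in $|p|$. Decoding takes time $O(D\log^2D\log|p|)$, so the model size enters only through a logarithm. The decoder also runs in polylogarithmic parallel time, and it can read any one variable from the compressed file in time $O(D^{\varepsilon}\log|p|)$. The code transmits the random bits of a shallow sampler by a new, locally decodable form of channel simulation. Finally, if encoding time is unrestricted, logarithmic overhead and polylogarithmic access time can be achieved together.

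## 1 Introduction

A lossless compressor built on a generative model is judged by its rate and its speed. Liu, Mandt and Van den Broeck (2022) showed that Probabilistic Circuits (PCs) do well on both counts. For a balanced structured-decomposable PC $p$ over $D$ variables, they compute all conditionals needed by arithmetic coding in time $O(|p|\log D)$. Severo et al. (2025) carried PC-based compression to high-resolution images. For hidden Markov models (HMMs), the forward algorithm and interleaved bits-back coding (Townsend & Murray, 2021) both take time $O(|p|)$.

All of these decoders run inference in the model, so a better model makes every file slower to read. An HMM or a Hidden Chow-Liu Tree with $M$ latent states has on the order of $DM^2$ edges. Yet drawing a *sample* from it takes only $O(D)$ table searches. Since a file is often written once and read many times, we ask whether decompression can be as cheap as sampling while keeping the model's rate. We show that it can, for every smooth and decomposable PC. Our contributions are as follows.

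*A decoder that never evaluates the model.* Theorem 1 reduces decoding time from $O(|p|\log D)$ to $O(D\log^2D\log|p|)$. Encoding stays nearly linear in $|p|$, and the overhead is roughly the square root of the ideal length. The guarantee holds for every sample. It requires no initial bits, structured decomposability, stationarity or mixing.

*Random access and parallel decoding.* The same codeword can be decoded in polylogarithmic parallel time. Any single variable can be recovered from it in time $O(D^\varepsilon\log|p|)$.

*Locally decodable channel simulation.* Theorem 2 transmits an exact sample from a product distribution known only to the sender. Its overhead is nearly a square root, and each sampled bit can be recovered from few message bits. The proof constructs polarization kernels that are sparse and have nearly square-root scaling.

*Logarithmic overhead.* Theorem 3 shows that a decoder without inference can come within $O(\log D+\log\log|p|)$ bits of the ideal length. We do not know an efficient encoder for this second code.

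**Notation.** A joint assignment to $\mathbf X=(X_1,\dots,X_D)$ is written $\mathbf x$, and $I(\mathbf x)=\log(1/p(\mathbf x))$. Logarithms are binary unless written $\ln$, $h$ is the binary entropy function, and $[j]=\{1,\dots,j\}$. We assume $|p|\ge D\ge2$. Hidden constants may depend on $\varepsilon$.

## 2 Only the Encoder Needs Tractability

An arithmetic decoder locates the codeword among the cumulative probabilities of the model. Under a standard conjecture, no polynomial-time precomputation makes this much cheaper than a pass over the circuit.

**Proposition 1.** *Assume the Orthogonal Vectors conjecture, and let $\delta>0$. No polynomial-time preprocessing of structured-decomposable PCs can choose a variable order and then support exact arithmetic decoding in that order in time $|p|^{1-\delta}\,\mathrm{poly}(D)$.*

The short reduction is in Appx. A.6. A faster decoder therefore needs a different code.

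One could send the latent choices $\mathbf z$ made at the sum units together with $\mathbf x$. Decoding is then cheap, but the code wastes $\log(1/p(\mathbf z\mid\mathbf x))$ bits, which can be of order $D\log M$. Bits-back coding (Townsend et al., 2019) recovers these bits by having the decoder compute the posterior, and this brings back the pass over the circuit.

We instead view sampling as a deterministic map from a *tape* of fair bits to an assignment. About a $p(\mathbf x)$ fraction of the tapes produce $\mathbf x$, and any of them will do. Pointing the decoder to one should therefore cost about $I(\mathbf x)$ bits. Finding a tape with such a short description requires inference, but only the encoder has to do it.

**Theorem 1 (informal).** *Every smooth and decomposable PC has a code of length about $I(\mathbf x)+D^\varepsilon\sqrt{I(\mathbf x)}$. Up to logarithmic factors, encoding costs one evaluation of the circuit and decoding costs one sample.*

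**Table 1.** Summary of guarantees. The last two rows omit factors polynomial in $\log|p|$, except in the overhead of Theorem 3.

| Method | Circuits | Overhead | Encode | Decode | Read one $x_i$ |
|---|---|---|---|---|---|
| Liu et al. (2022) | structured, balanced | $O(1)$ | $\lvert p\rvert\log D$ | $\lvert p\rvert\log D$ | $\lvert p\rvert\log D$ |
| Forward algorithm | HMMs | $O(1)$ | $\lvert p\rvert$ | $\lvert p\rvert$ | $\lvert p\rvert$ |
| Theorem 1 | all decomposable | $D^\varepsilon(1+\sqrt I)$ | $\lvert p\rvert$ | $D$ | $D^\varepsilon$ |
| Theorem 3 | all decomposable | $O(\log D+\log\log\lvert p\rvert)$ | exponential | $D$ | $1$ |

## 3 Efficient (De)compression without Decoder-Side Inference

After recalling PCs (Sec. 3.1), we construct a shallow sampler (Sec. 3.2) and a way to transmit its tape (Sec. 3.3). Sec. 3.4 combines the two.

### 3.1 Background: Probabilistic Circuits

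**Definition 1** (Choi et al., 2020). A PC is a rooted directed acyclic graph in which each unit $n$ computes a function $p_n$. An *input unit* holds the probability table of one finite-valued variable. A *product unit* multiplies its children. A *sum unit* computes $\sum_c\theta_{n,c}\,p_c$, with nonnegative weights that sum to one. The size $|p|$ counts edges and table entries.

**Definition 2.** The *scope* $\phi(n)$ is the set of variables below $n$. A PC is *smooth* if the children of each sum unit have equal scopes. It is *decomposable* if the children of each product unit have disjoint scopes.

Structured decomposability further requires that product units with the same scope split it in the same way. We do not assume it.

Our decoders run on a RAM with words of $O(\log|p|)$ bits. They read integer tables that depend only on the model. Parallel time refers to a CREW PRAM. For the encoder we count arithmetic operations on probabilities, as Liu et al. (2022) do, and we count a biased coin toss as one operation.

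### 3.2 A Shallow Sampler

Ancestral sampling can have dependency chains of length $D$, as in an HMM. We shorten them by first choosing a unit halfway along the chain and then sampling the two halves independently. The halves remain independent under the posterior.

**Lemma 1.** *Let $p$ be smooth and decomposable. There are $T=O(\log D\log|p|)$ and a map $\mathrm{Samp}$ from tapes $r\in\{0,1\}^{T\times D}$ to assignments, given by tables computable in polynomial time, with the following properties.*

*(a) $\mathrm{Samp}(r)$ is computable in time $O(TD)$, or in parallel time $O(T)$ with $D$ processors. Any one coordinate is computable in time $O(T)$ from at most $T$ adaptively chosen bits of $r$.*

*(b) For every $\mathbf x$ with $p(\mathbf x)>0$, there is a distribution $Q_{\mathbf x}$ supported on $\mathrm{Samp}^{-1}(\mathbf x)$ such that $2^{TD}Q_{\mathbf x}(r)\le2/p(\mathbf x)$ for all $r$.*

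*(c) Under $Q_{\mathbf x}$, the $D$ bits of each row are independent given the earlier rows. As the rows are revealed, all their conditional probabilities can be computed with $O(|p|\log D+TD\log|p|)$ operations in total.*

The proof is in Appx. A.1.

### 3.3 Sending a Row of the Tape

The encoder now has to transmit independent bits whose biases the decoder does not know. For a list $q\in[0,1]^n$, let
$$H(q)=\sum_ih(q_i),\qquad C(q)=n-H(q).$$
Thus $C(q)$ is the relative entropy of $\prod_i\mathrm{Bern}(q_i)$ with respect to the uniform distribution.

**Theorem 2.** *Fix $\varepsilon>0$. For every $n\ge2$ there is a protocol with a shared random seed of $O(n\log n)$ words. A sender who knows $q\in[0,1]^n$ sends one message, and a receiver who does not know $q$ outputs $z\in\{0,1\}^n$. The following hold.*

*(a) The output has exactly the law $\prod_i\mathrm{Bern}(q_i)$. For every fixed seed, it lies in the support of this law.*

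*(b) The expected message length is at most $C(q)+O\big(n^\varepsilon(1+\sqrt{C(q)})\big)$.*

*(c) Both parties use $O(n\log n)$ operations. The receiver can compute $z$ in parallel time $O(\log n)$ with $O(n)$ processors, and any one bit $z_i$ in time $O(n^\varepsilon)$.*

*(d) Messages belong to a prefix-free set that depends on neither $q$ nor the seed. For each fixed message in this set, a random seed makes the output uniform.*

*Proof sketch.* We split the bits into random groups of constant size $\ell$ and change basis in each group, writing $z=Gu$. The $k$th coordinates of the vectors $u$ form a shorter list of conditionally independent bits, on which we recurse. At the bottom, almost every bit is nearly fair or nearly determined. The former are taken from the seed, with occasional corrections, and the latter are sent.

The waste is controlled by the potential $\sqrt{\min(C,H)}$. We construct $G$ so that the total potential grows by a factor $\mathrm{polylog}\,\ell$ per level, while each row of $G$ has only $\mathrm{polylog}\,\ell$ ones. There are $\log_\ell n$ levels, so for large $\ell$ both factors accumulate to at most $n^{\varepsilon/2}$. See Appx. A.2 and A.3. ∎

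### 3.4 The Compressor

**Algorithm 1** (details in Appx. A.4)

> **Preprocess $p$.** Build the tables of Lemma 1. Store $O(TD)$ independent seeds, each sufficient for $T$ runs of Theorem 2.
>
> **Encode $\mathbf x$.** Pick a stored seed at random. For each row in turn, compute its biases under $Q_{\mathbf x}$ and transmit it by Theorem 2. Output the seed's index and the $T$ messages. If the result is too long, start again.
>
> **Decode.** Recover the tape $r$, or only the bits needed for the requested variable, and run $\mathrm{Samp}$.

**Theorem 1.** *Fix $\varepsilon>0$. A randomized polynomial-time algorithm takes any smooth and decomposable PC $p$ and outputs tables for a randomized encoder and a deterministic decoder. With probability at least $1-2^{-D}$, the following hold simultaneously for all $\mathbf x$ with $p(\mathbf x)>0$.*

1. *The encoder's output belongs to a fixed prefix-free set, always decodes to $\mathbf x$, and always has length at most*
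$$I(\mathbf x)+O\Big(D^\varepsilon\big(\sqrt{I(\mathbf x)\log|p|}+\log|p|\big)\Big).$$
2. *Encoding takes $O(|p|\log D+D\log D\log^2|p|)$ operations in expectation.*
3. *Decoding takes time $O(D\log^2D\log|p|)$, or parallel time $O(\log D\log|p|)$ with $O(D\log D\log|p|)$ processors.*
4. *Any one value $x_i$ can be recovered from the codeword in time $O(D^\varepsilon\log|p|)$.*

*Proof sketch.* By the chain rule and Lemma 1(b), the quantities $C(q)$ of the $T$ rows sum to at most $I(\mathbf x)+1$ in expectation. Theorem 2 then gives the length bound in expectation. Kraft's inequality converts this into a bound that holds with constant probability. A union bound shows that the stored seeds serve every $\mathbf x$. See Appx. A.4. ∎

For example, suppose $I(\mathbf x)=O(D)$ and $\log|p|\le D$. Then the overhead is $O(D^{-1/2+\varepsilon}\sqrt{\log|p|})$ bits per dimension. For small $\varepsilon$, this vanishes even for circuits of size $2^{D^{0.9}}$.

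**Related work.** The recursion in Lemma 1 is the depth reduction of Valiant et al. (1983), adapted to multilinear circuits by Raz and Yehudayoff (2008). Its weights are two-ended versions of the top-down probabilities of Liu et al. (2022). The additional point here is that the encoder never evaluates the much larger reduced circuit.

Transmitting a posterior sample is known as channel simulation or relative entropy coding (see Flamich & Gündüz, 2026). Flamich et al. (2020) proposed it as an alternative to bits-back coding for VAEs. Sriramu et al. (2024) simulate channels with the polar codes of Arıkan (2009). Ozyilkan et al. (2026) add random permutations to handle non-identical bits and prove first-order optimality. Theorem 2 follows this template. The use of large kernels for nearly square-root scaling comes from channel coding (Fazeli et al., 2021; Guruswami et al., 2020), and Pang et al. (2023) study polar codes with sparse generators. Our kernels provide sparsity and this scaling together, for arbitrary biases unknown to the receiver.

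## 4 Logarithmic Overhead with a Slower Encoder

The square-root term in Theorem 1 is not forced by the weakness of the decoder.

**Theorem 3.** *For every smooth and decomposable PC, randomized polynomial-time preprocessing yields, with probability at least $1-2^{-D}$, a prefix code with the following properties. Every $\mathbf x$ with $p(\mathbf x)>0$ has a codeword of length at most $I(\mathbf x)+O(\log D+\log\log|p|)$. Any $x_i$ can be recovered from it in time $O\big(\log D\,\log|p|\,(\log D+\log\log|p|)\big)$.*

*Proof sketch.* Each tape bit is a parity of logarithmically many codeword bits. A second-moment argument shows that a random map of this kind hits $\mathrm{Samp}^{-1}(\mathbf x)$ with inverse-polynomial probability. The encoder finds a preimage by exhaustive search. See Appx. A.5. ∎

**Related work.** Makhdoumi et al. (2013) study locally decodable source codes. Small overhead with fast access is known for memoryless sources (Pătraşcu, 2008) and for fully observed random walks (Viola et al., 2020). Tatwawadi et al. (2018) approach the entropy rate of a fixed source asymptotically. Theorems 1 and 3 give finite-length guarantees for arbitrary HMMs and PCs, where one sample may have exponentially many latent explanations. Describing a sample by a short preimage of a sampler's tape underlies the coding theorem of Lu et al. (2022). Sparse parities have been used for related purposes in lossy compression (Martinian & Wainwright, 2006) and in model counting (Meel & Akshay, 2020).

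## 5 Conclusions

Data compressed with any smooth and decomposable PC can be decompressed in essentially the time needed to sample it, at a rate close to the model's own. Tractable inference is needed only for encoding.

These results are asymptotic, and we report no experiments. The kernel size used in our proof makes the constants very large, and the sampler's tables can occupy $O(|p|^3)$ words. Practical kernels remain to be found. It is also open whether an efficient encoder can attain the overhead of Theorem 3.

# Supplementary Material

## A Algorithm Details and Proofs

### A.1 Proof of Lemma 1

**Normal form.** At a constant-factor cost in size, replace each input unit by a sum over indicators $[X_i=a]$, and give each product unit exactly two children. Delete edges of weight zero. Add a sink $\bot$ with empty scope.

Call products and indicators *branch units*. For a product $g$, let $g^+$ be a child of largest scope and $g^-$ the other child, and put $s_g=p_{g^-}$. For an indicator $g$, put $g^+=\bot$ and $s_g=p_g$.

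Consider the walk that moves from a sum unit $n$ to its child $c$ with probability $\theta_{n,c}$, and from a branch unit $g$ to $g^+$. Let $\mathrm{down}(u,v)$ be the total probability of its paths from $u$ to $v$, including the trivial path if $u=v$. Let $F_{u,v}(\mathbf x)$ be the same sum, with each path multiplied by $s_g(\mathbf x)$ for every branch unit $g$ that it leaves. By induction, $\mathrm{down}(u,\bot)=1$ and $F_{u,\bot}=p_u$.

**Tasks.** A *task* is a pair $(u,v)$ with $\mathrm{down}(u,v)>0$. Its scope is $\phi(u)\setminus\phi(v)$, and its size $k$ is the cardinality of that set. Put $f_{u,v}=F_{u,v}/\mathrm{down}(u,v)$. By smoothness, the scope along a path shrinks exactly when the path leaves a branch unit. Hence $f_{u,v}=1$ if $k=0$.

If $k\ge1$, every path from $u$ to $v$ leaves exactly one branch unit $g$ with
$$|\phi(g)|>\tfrac12\big(|\phi(u)|+|\phi(v)|\big)\ge|\phi(g^+)|.$$
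Call the units arising in this way the *options* of the task. Grouping paths by $g$ gives
$$f_{u,v}=\sum_g\pi(g)\,f_{u,g}\,s_g\,f_{g^+,v},\qquad \pi(g)=\frac{\mathrm{down}(u,g)\,\mathrm{down}(g^+,v)}{\mathrm{down}(u,v)},\tag{1}$$
where $\sum_g\pi(g)=1$.

Choosing $g$ creates the subtasks $(u,g)$ and $(g^+,v)$. If $g$ is a product, it also creates $(g^-,\bot)$. If $g=[X_i=a]$, it sets $x_i=a$. Subtasks of size zero are dropped. The scopes of the subtasks, together with any variable just set, partition the scope of the task.

The first two subtasks have size at most $k/2$. The third has size at most $k$, and at most $k/2$ when $v=\bot$. Since the third subtask itself ends in $\bot$, sizes halve at least once in every two levels. Starting from $(\mathrm{root},\bot)$, there are thus at most $J=2\lfloor\log D\rfloor+2$ levels. The tasks of one level have disjoint scopes.

**The sampler.** Let $N_0$ be the number of units, $B=\lceil\log(2JDN_0)\rceil$ and $T=JB$. View the tape as a $J\times D$ array of $B$-bit words. A row consists of one bit position across the $D$ words of one level, and rows are ordered by level and then by decreasing significance. A task reads the word indexed by its level and the first variable of its scope. Distinct tasks therefore read distinct words.

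For each task, give option $g$ an interval of $\lceil\pi(g)(2^B-N_0)\rceil$ word values, and add any unused values to the last interval. The fraction $\tilde\pi(g)$ of values that select $g$ satisfies
$$\tilde\pi(g)\ge\Big(1-\frac1{2JD}\Big)\pi(g).\tag{2}$$
We tabulate these intervals, the first variable of each task, and the scope of each unit. A task is then executed by one binary search, in time $O(B)$. To find $x_i$, we follow only the subtask whose scope contains $X_i$. This proves (a).

**The posterior tape.** Define $Q_{\mathbf x}$ level by level. Each task independently chooses $g$ with probability
$$\pi_{\mathbf x}(g)=\pi(g)\,\frac{f_{u,g}(\mathbf x)\,s_g(\mathbf x)\,f_{g^+,v}(\mathbf x)}{f_{u,v}(\mathbf x)},$$
and then takes a uniform word from the interval of $g$. Unread words are independent and uniform.

Every task reached has $f_{u,v}(\mathbf x)>0$, and every chosen indicator agrees with $\mathbf x$. So the tape produces $\mathbf x$. The product of $\pi_{\mathbf x}(g)/\pi(g)$ over all executed tasks telescopes to $1/p(\mathbf x)$. There are at most $JD$ such tasks, so (2) gives
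$$2^{TD}Q_{\mathbf x}(r)=\prod\frac{\pi_{\mathbf x}(g)}{\tilde\pi(g)}\le\frac2{p(\mathbf x)}.$$
This proves (b). The words of a level are independent given the earlier levels, and they remain so after conditioning on a prefix of each. This is the independence claimed in (c).

**Cost of the posterior.** One pass over the circuit computes all $s_g(\mathbf x)$. The *region* of $(u,v)$ is the set of units other than $\bot$ on paths from $u$ to $v$. We tabulate it in topological order. A forward and a backward pass over the region compute all $F_{u,\cdot}(\mathbf x)$ and $F_{\cdot,v}(\mathbf x)$ needed for $\pi_{\mathbf x}$. Their cost is linear in the number of outgoing edges of the region's units.

We claim that a unit lies in at most two regions per level. First, any two tasks $(u,v)$ and $(u',v')$ of one level satisfy
$$\phi(u)\cap\phi(u')=\emptyset,\quad\text{or}\quad\phi(u')\subseteq\phi(v),\quad\text{or}\quad\phi(u)\subseteq\phi(v').$$
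This is immediate for siblings. It passes from two tasks to their subtasks, because a subtask $(\bar u,\bar v)$ of $(u,v)$ has $\phi(\bar u)\subseteq\phi(u)$, and has either $\phi(\bar v)\supseteq\phi(v)$ or $\phi(\bar u)\cap\phi(v)=\emptyset$.

Now suppose that $n$ lies in both regions. The first alternative is impossible. Up to symmetry we then have $\phi(u')\subseteq\phi(v)\subseteq\phi(n)\subseteq\phi(u')$. So one task ends at scope $\phi(n)$ and the other starts there. No task of positive size does both, so three regions cannot share $n$.

Each level therefore costs $O(|p|)$ operations. Given the prefix sums of $\pi_{\mathbf x}$, the conditional probability of the next bit of a word takes $O(1)$ binary searches. This proves (c). ∎

### A.2 Sparse Kernels That Polarize Quickly

We use the standard inequalities
$$\frac{(1-2t)^2}{2\ln2}\le1-h(t)\le(1-2t)^2\qquad(0\le t\le1).\tag{3}$$
Put $\Phi(q)=\sqrt{\min(C(q),H(q))}$.

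**Splitting a list.** Let $q\in[0,1]^m$ with $\ell\mid m$, and let $G$ be an invertible $\ell\times\ell$ matrix over $\mathbb F_2$. A uniform permutation, independent of $G$, cuts the list into $m/\ell$ groups of size $\ell$. In each group, draw $z\in\mathbb F_2^\ell$ with independent bits of the given biases, and put $u=G^{-1}z$. The $k$th *child* $q^{(k)}$ is the list that contains, for each group, the number $\Pr(u_k=1\mid u_{k+1},\dots,u_\ell)$. For every $G$, the chain rule gives
$$\mathbb E\sum_kH(q^{(k)})=H(q),\qquad \mathbb E\sum_kC(q^{(k)})=C(q).\tag{4}$$

**Lemma 2.** *Let $\ell$ be sufficiently large and $\Lambda=(\ln\ell)^2$. There is a distribution on invertible matrices $G$ with at most $\Lambda^7$ ones in each row such that, for every multiple $m$ of $\ell$ and every $q\in[0,1]^m$,*
$$\mathbb E\sum_{k=1}^\ell\Phi(q^{(k)})\le\Lambda^3\,\Phi(q).$$

*Proof.* We write $\mathrm{negl}$ for a quantity bounded by a function of $\ell$ alone that decays faster than every power of $\ell$.

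**Construction.** Put $d=\Lambda^6$. Draw vectors $\gamma_1,\dots,\gamma_\ell\in\mathbb F_2^\ell$ with independent entries, where each entry of $\gamma_j$ equals one with probability $(1-e^{-d/j})/2$. Scan these vectors and then the unit vectors, keeping each one that lies outside the span of those before it. The kept vectors, in order, are the columns of $G$. Thus $V_j=\mathrm{span}(\gamma_1,\dots,\gamma_j)$ is spanned by an initial segment of the columns. We impose the bound on row weights at the end.

Define
$$\kappa=\frac{\ell\,C(q)}m,\qquad\eta=\ell-\kappa,\qquad\lambda=\min(\kappa,\eta),\qquad\Delta=\Lambda^2(\sqrt\lambda+1),$$
so that $\Phi(q)^2=\lambda m/\ell$. Let $j_-=\max(0,\lfloor\kappa-\Delta\rfloor)$ and $j_+=\lceil\kappa+\Delta\rceil$. Put $V_-=V_{j_-}$. Put $V_+=V_{j_+}$ if $j_+\le\ell$, and $V_+=\mathbb F_2^\ell$ otherwise.

Consider one random group. Let $P$ be the law of its vector $z$, and let $w=2^\ell P$. For a subspace $V$, define
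$$R(V)=\mathbb E_z\log\frac{\sum_{v\in V}w(z+v)}{w(z)},\qquad L(V)=\mathbb E_z\log\frac{\sum_{v\in V}w(z+v)}{|V|}.$$
Here $R(V)$ is the entropy of $z$ given its coset $z+V$, and $L(V)$ is the relative entropy of that coset with respect to a uniform coset. With $\nu=\dim V_+-\dim V_-$, we will show
$$\mathbb E\,\nu\le2\Delta+3,\qquad\mathbb E\,R(V_-)\le\lambda/\ell,\qquad\mathbb E\,L(V_+)\le\lambda/\ell.\tag{5}$$

To average over the group we use Maclaurin's inequality. It states that for nonnegative $a_1,\dots,a_m$ with mean $\bar a$, the expected product over a uniform $t$-subset is at most $\bar a^{\,t}$.

**Step 1: sums of columns.** Fix $j\le\ell$. For $A\subseteq[j]$, the vector $v_A=\sum_{i\in A}\gamma_i$ has independent entries. Each equals one with probability $(1-\rho_A)/2$, where
$$\rho_A=\exp\Big(-\sum_{i\in A}d/i\Big)\le e^{-d|A|/j}.$$
Call a nonempty $A$ *mixed* if $d|A|/j\ge\Lambda$, and *sparse* otherwise. For mixed $A$ and every $v$,
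$$\Pr(v_A=v)\le2^{-\ell}(1+e^{-\Lambda})^\ell=2^{-\ell}(1+\mathrm{negl}).\tag{6}$$
For sparse $A$, concavity of $1-e^{-y}$ on $[0,\Lambda]$ gives $1-\rho_A\ge\Lambda^5|A|/(2j)$. Hence, for $t\ge j/8$,
$$\sum_{A\text{ sparse}}e^{-(1-\rho_A)t}\le\sum_{a\ge1}\ell^ae^{-a\Lambda^5/16}=\mathrm{negl}.\tag{7}$$
We always have $\Pr(v_A=v)\le e^{-(1-\rho_A)\ell/2}$. Since $j_-\le\ell-\Lambda$, (6) and (7) imply that for every $v$,
$$\Pr\big(v_A=v\text{ for some nonempty }A\subseteq[j_-]\big)=\mathrm{negl}.\tag{8}$$
Taking $v=0$ shows that $\mathbb E\dim V_-\ge j_--1$. As $\dim V_+\le j_+$, the first bound in (5) follows.

**Step 2: concentration.** Pick a uniform entry of $q$ and draw a bit with that bias. Let $\xi$ be the logarithm of twice the probability of the outcome, so $\mathbb E\xi=\kappa/\ell$. For $a\in\{0,1\}$, put
$$\sigma_a=\mathbb E\big[(\xi-a)^2e^{|\xi-a|/\Lambda}\big].$$

We have $\sigma_0=O(\kappa/\ell)$. Indeed, a bias $t\in[1/4,3/4]$ contributes $O((1-2t)^2)$, which is $O(1-h(t))$ by (3). Any other bias contributes $O(1)$ and has $1-h(t)=\Omega(1)$.

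We also have $\sigma_1\le e\Lambda\eta/\ell+\mathrm{negl}$. The variable $\iota=1-\xi$ is nonnegative with mean $\eta/\ell$. Outcomes with $\iota\le\Lambda$ give the first term. An outcome with $\iota>\Lambda$ has probability $2^{-\iota}$ given its bias, and $2^{-\iota}\iota^2e^{\iota/\Lambda}=\mathrm{negl}$.

For $|s|\le1/\Lambda$, the inequality $e^y\le1+y+y^2e^{|y|}$ with $y=s(\xi-a)$ gives $\mathbb Ee^{s(\xi-\kappa/\ell)}\le e^{s^2\sigma_a}$ for both values of $a$. By Maclaurin's inequality,
$$\mathbb E\,e^{s(\log w(z)-\kappa)}\le\exp\big(O(s^2(\Lambda\lambda+1))\big).$$
Taking $s=\pm\Lambda/\Delta$ and applying Markov's inequality yields
$$\Pr\big(|\log w(z)-\kappa|>\Delta/2\big)=O(e^{-\Lambda/2})=\mathrm{negl}.\tag{9}$$

**Step 3: the case $\lambda>1/\ell$.** If $j_-=0$ then $R(V_-)=0$, and if $j_+>\ell$ then $L(V_+)=0$. So let $j\in\{j_-,j_+\}$ with $1\le j\le\ell$. Write
$$\sum_{A\subseteq[j]}w(z+v_A)=w(z)+Y_{\mathrm s}+Y_{\mathrm m},$$
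where the last two terms collect the sparse and the mixed sets. By (6), $\mathbb EY_{\mathrm m}\le2^j(1+\mathrm{negl})$.

Sparse sets exist only if $j>\Lambda^5$. In that case $j\le2\kappa$. Otherwise we would have $\kappa<\Delta+1\le\Lambda^2(\sqrt\kappa+1)+1$, which forces both $\kappa$ and $j$ to be $O(\Lambda^4)$.

Put $Z_i=2\sqrt{q_i(1-q_i)}$. For a fixed group and a fixed $v$,
$$\mathbb E_z\sqrt{w(z+v)/w(z)}=\prod_{i:\,v_i=1}Z_i.\tag{10}$$
By (3), $1-Z_i\ge(1-h(q_i))/2$. Averaging (10) over $v=v_A$ and over the group therefore gives at most $e^{-(1-\rho_A)\kappa/4}$. By subadditivity of the square root and (7), $\mathbb E\sqrt{Y_{\mathrm s}/w(z)}=\mathrm{negl}$. Together with (9), this provides an event $\mathcal E$ of probability $1-\mathrm{negl}$ on which
$$Y_{\mathrm s}\le\mathrm{negl}\cdot w(z),\qquad2^{\kappa-\Delta/2}\le w(z)\le2^{\kappa+\Delta/2}.$$

Take $j=j_-\le\kappa-\Delta$. On $\mathcal E$, the integrand of $R(V_-)$ is at most $\log(1+\mathrm{negl}+2^{-\kappa+\Delta/2}Y_{\mathrm m})$, whose expectation is negligible. Off $\mathcal E$, it is at most $\log(1/P(z))$. This has second moment $O(\ell^2)$, so its contribution is negligible by Cauchy–Schwarz.

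Take $j=j_+\ge\kappa+\Delta$. The map $A\mapsto v_A$ covers $V_+$ evenly. So on $\mathcal E$, the integrand of $L(V_+)$ is at most
$$\log(\mathrm{negl}+2^{-j}Y_{\mathrm m})\le(\mathrm{negl}+2^{-j}Y_{\mathrm m}-1)\log e.$$
Integrating over $\mathcal E$ gives at most $(\mathrm{negl}+1-\Pr(\mathcal E))\log e=\mathrm{negl}$. Off $\mathcal E$, the integrand is at most $\ell$.

Both expectations are thus negligible, and hence below $\ell^{-2}<\lambda/\ell$.

**Step 4: the case $\kappa\le1/\ell$.** Here $j_-=0$ and $\Lambda^2\le j_+\le\Lambda^5$. Jensen's inequality and Parseval's identity give
$$L(V_+)\le\log\Big(1+\sum_{0\ne y\in V_+^\perp}\ \prod_{i:\,y_i=1}(1-2q_i)^2\Big).$$
A fixed $y\neq0$ is orthogonal to each $\gamma_i$ with $i\le j_+$ independently, with probability at most $(1+e^{-\Lambda})/2$. So $\Pr(y\in V_+^\perp)=\mathrm{negl}$. By (3) and Maclaurin's inequality,
$$\mathbb E\,L(V_+)\le\mathrm{negl}\cdot\big((1+2\kappa/\ell)^\ell-1\big)\le\kappa/\ell.$$

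**Step 5: the case $\eta\le1/\ell$.** Here $j_+>\ell$, so $L(V_+)=0$. By (8), $V_-$ contains a unit vector with negligible probability. In that event we bound $R(V_-)$ by the entropy of $P$, which is independent of $V_-$ and has mean $\eta$.

Otherwise we use $\log(1+\sum a_v)\le3\sum\sqrt{a_v}$ together with (10). By (3), $Z_i^2\le h(q_i)$, so the mean of the $Z_i$ is at most $\sqrt{\eta/\ell}$. Applying (8) to each vector of weight at least two, and using $\ell\eta\le1$, gives
$$\mathbb E\,R(V_-)\le\mathrm{negl}\cdot\eta+\mathrm{negl}\cdot\sum_{t\ge2}\binom\ell t\Big(\frac\eta\ell\Big)^{t/2}\le\mathrm{negl}\cdot(\eta+\ell\eta)\le\frac\eta\ell.$$
This completes the proof of (5).

**Step 6: summing the potentials.** If $V$ is spanned by the first $k$ columns of $G$, then knowing $u_{k+1},\dots,u_\ell$ is equivalent to knowing $z+V$.

The children with $k\le\dim V_-$ therefore have expected total $H$ equal to $(m/\ell)\,\mathbb ER(V_-)\le\Phi(q)^2/\ell$. There are at most $\ell$ of them, so by Cauchy–Schwarz their expected total potential is at most $\Phi(q)$. The same argument, with $C$ and $L$, applies to the children with $k>\dim V_+$.

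There remain $\nu$ children. If $\lambda\ge1$, we bound each potential by $\sqrt{m/\ell}$. The expected total is then at most $(2\Delta+3)\sqrt{m/\ell}\le5\Lambda^2\Phi(q)$. If $\lambda<1$, Cauchy–Schwarz and (4) bound it by $\sqrt{\mathbb E\nu}\,\Phi(q)\le3\Lambda\Phi(q)$. Altogether,
$$\mathbb E\sum_k\Phi(q^{(k)})\le6\Lambda^2\Phi(q).$$

Finally, a row of $(\gamma_1,\dots,\gamma_\ell)$ has expected weight at most $\sum_jd/(2j)\le\Lambda^{6.5}$, and the unit vectors add at most one. By a Chernoff bound, all rows of $G$ have weight at most $\Lambda^7$ with probability at least $1/2$. Conditioning on this event at most doubles the expectation of a nonnegative variable. A further factor of two lets us round the resulting finite distribution to dyadic probabilities. Since $24\Lambda^2\le\Lambda^3$, the lemma follows. ∎

### A.3 Proof of Theorem 2

Choose a constant $\ell$ for which Lemma 2 holds and $\Lambda^7\le\ell^{\varepsilon/2}$. Pad $q$ with fair bits until $n$ is a power of $\ell$. This leaves $C(q)$ unchanged.

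**The seed.** Take the complete $\ell$-ary tree with $n$ leaves. A node with $m$ leaves below it will handle a list of length $m$. The seed holds, all independently:

- a uniform permutation and a matrix from Lemma 2 for each internal node;
- a fair bit for each leaf;
- a uniform mask in $\{0,1\}^n$.

The sender replaces $q_i$ by $1-q_i$ wherever the mask is one, which preserves $C(q)$. The receiver adds the mask to its output.

**The sender.** At an internal node, the sender forms the groups and visits the children in the order $k=\ell,\dots,1$. It computes $q^{(k)}$ from the values already chosen, by enumerating $2^\ell$ vectors per group. A recursive call on $q^{(k)}$ then returns the bit $u_k$ of every group. After the last child, the node returns $Gu$ for each group, with the permutation undone.

Label a node *raw* if its list satisfies $\sum_i(1-2q_i)^2>m/2$, and *free* otherwise. By (3),
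$$\text{raw}\ \Rightarrow\ C\ge m/3\ \text{ and }\ H\le2\Phi^2,\qquad\text{free}\ \Rightarrow\ H\ge m/2\ \text{ and }\ C=\Phi^2.\tag{11}$$

At a raw leaf with bias $t$, the sender draws a $\mathrm{Bern}(t)$ bit privately. At a free leaf it takes the seed bit. If that bit is the less likely value under $\mathrm{Bern}(t)$, the sender flips it with probability $|1-2t|$. We call a flip an *exception*. It occurs with probability $|t-1/2|$, and the resulting bit is $\mathrm{Bern}(t)$.

Every recursive call uses fresh randomness. By induction and the chain rule, each call returns an exact sample from its list, conditionally on everything that preceded it. In particular, its children have the law described in Appx. A.2. No call returns a value of probability zero, whatever the seed. This proves (a).

**The message.** Order the leaves from left to right. The message consists of three lists:

1. the maximal runs of equally labeled leaves, each with its start, its label and the number of raw leaves before it;
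2. the sorted positions of the exceptions;
3. the values of the raw leaves.

Entries of the first two lists have a fixed width of $O(\log n)$ bits. A fixed-width header gives the three lengths. Well-formed messages are thus prefix-free, and the mask makes the output of any fixed message uniform. This proves (d).

**Length.** Let $\Psi$ be the expected sum of $\Phi$ over all nodes. Applying Lemma 2 at each level,
$$\Psi\le\sum_{t=0}^{\log_\ell n}\Lambda^{3t}\,\Phi(q)\le2n^{\varepsilon/2}\sqrt{C(q)}.$$
At a raw leaf, (11) gives $1=C+H\le C+2\Phi$. By (4), the expected number of raw leaves is therefore at most $C(q)+2\Psi$. At a free leaf, (3) gives $|t-1/2|\le\sqrt C=\Phi$. So the expected number of exceptions is at most $\Psi$.

To count runs, note that $\Phi^2/m\le\Phi$. By (4) and (11), a free node has at most $3\ell C/m\le3\ell\Phi$ raw children in expectation. Likewise, a raw node has at most $2\ell H/m\le4\ell\Phi$ free children in expectation.

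If two adjacent leaves have different labels, the tree path between them contains a node labeled differently from its parent. The boundary between the two leaves is one of the two endpoints of that node's leaf interval. The expected number of runs is therefore at most $1+8\ell\Psi$.

The expected length is thus at most $C(q)+O((1+\Psi)\log n)$, which proves (b).

**Time.** The sender spends $O(n)$ operations per level. The receiver finds the value of any leaf by two binary searches in the message. It then applies the matrices bottom-up, with $O(n)$ work and constant parallel time per level.

Each bit at a node is the parity of at most $\Lambda^7$ bits at its children. One output bit therefore requires at most $\Lambda^{7\log_\ell n}\le n^{\varepsilon/2}$ leaf values, each found in time $O(\log n)$. This proves (c). ∎

### A.4 Proof of Theorem 1

Fix $\mathbf x$ and write $I=I(\mathbf x)$. We first analyze one encoding attempt with a fresh random seed, consisting of an independent part for each row.

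**Expected length.** Let $y$ be the concatenation of the $T$ messages, and let $r$ be the tape that they describe. By Lemma 1(c) and Theorem 2(a), $r$ has law $Q_{\mathbf x}$. For every fixed seed, $r$ lies in the support of $Q_{\mathbf x}$, so $\mathrm{Samp}(r)=\mathbf x$.

Put $W(r)=2^{TD}Q_{\mathbf x}(r)$. Lemma 1(b) gives $\log W(r)\le I+1$. Let $C_t$ be the value of $C$ for the biases of row $t$. The chain rule for relative entropy gives
$$\sum_{t=1}^T\mathbb EC_t=\mathbb E\log W(r)\le I+1.$$
Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. By Cauchy–Schwarz,
$$\mathbb E\big[|y|-\log W(r)\big]\le O\Big(D^{\varepsilon/2}\big(T+\sqrt{T(I+1)}\big)\Big)\le\Gamma,$$
where $\Gamma=c_\varepsilon D^\varepsilon(\sqrt{I\log|p|}+\log|p|)$ for a suitable constant $c_\varepsilon$.

**Success probability.** By Theorem 2(d), a fixed well-formed string $y'$ decodes to a uniform tape, on which $W$ has mean one. So $W$ exceeds $2^{|y'|+s}$ on that tape with probability at most $2^{-|y'|-s}$. Summing over $y'$ by Kraft's inequality gives
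$$\Pr\big(\log W(r)-|y|>s\big)\le2^{-s}\qquad(s\ge0).$$
The negative part of $|y|-\log W(r)$ therefore has mean at most $2$, and its positive part has mean at most $\Gamma+2$. Call the attempt *successful* if
$$|y|\le I+1+4(\Gamma+2).$$
By Markov's inequality, it is successful with probability at least $3/4$.

**Fixing the seeds.** We use the argument of Newman (1991). Call a seed *good for* $\mathbf x$ if the attempt succeeds with probability at least $1/2$ over the encoder's private coins. A random seed is good with probability at least $1/2$.

Store $S=8(T+1)D$ independent seeds. By Hoeffding's inequality, fewer than $S/4$ of them are good for $\mathbf x$ with probability at most $e^{-S/8}$. Each $\mathbf x$ of positive probability is produced by some tape, so there are at most $2^{TD}$ such samples. Hence, with probability at least $1-2^{-D}$, every one of them has at least $S/4$ good seeds.

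In that event, each attempt of Algorithm 1 succeeds with probability at least $1/8$, and the encoder outputs the first successful one. The seed index adds $\lceil\log S\rceil=O(\log|p|)$ bits. This proves item 1.

**Time.** An attempt costs $O(|p|\log D+TD\log|p|)$ operations, and at most eight attempts are needed in expectation. This proves item 2.

The decoder locates the $T$ messages from their headers in time $O(T)$. It recovers all rows in time $O(TD\log D)$, or in parallel time $O(\log D)$, since the rows are decoded independently. It then applies Lemma 1(a). This proves item 3.

A single variable requires at most $T$ tape bits, each recovered in time $O(D^{\varepsilon/2})$. This proves item 4. ∎

### A.5 Proof of Theorem 3

We use the small-set expansion theorem, a consequence of hypercontractivity (O'Donnell, 2014, Ch. 9). Let $r$ be uniform in $\{0,1\}^N$, and obtain $r'$ by flipping each bit independently with probability $(1-\rho)/2$, where $0\le\rho\le1$. Then every set $\mathcal S$ of density $\mu$ satisfies $\Pr(r\in\mathcal S,\ r'\in\mathcal S)\le\mu^{2/(1+\rho)}$.

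Let $N=TD$ and $\mathcal S=\mathrm{Samp}^{-1}(\mathbf x)$. Lemma 1(b) gives $\mu\ge p(\mathbf x)/2$. Put $k=\max(1,\lceil\log(1/\mu)\rceil)$, so that $k\le\min(N,I(\mathbf x)+2)$. Let $t$ be the least even integer with $t\ge3\log(eN)$.

Draw an affine map $s\mapsto As+a$ from $\mathbb F_2^k$ to $\mathbb F_2^N$. The vector $a$ is uniform, and each row of $A$ is independently the sum of $t$ independent uniform unit vectors. Let $Y$ count the inputs mapped into $\mathcal S$. Then $\mathbb EY=2^k\mu$.

The images of two inputs at distance $j$ are distributed as $(r,r')$ with $\rho_j=(1-2j/k)^t$. Since $\mu\ge2^{-k}$,
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\sum_{j=0}^k\binom kj2^{-k}\mu^{-2\rho_j/(1+\rho_j)}\le\sum_{j=0}^k2^{\,k\left(h(j/k)-\frac{1-\rho_j}{1+\rho_j}\right)}.$$
We check that every exponent is nonpositive. By symmetry, assume $\delta=j/k\le1/2$.

- If $\delta=0$, the exponent is zero.
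- If $\delta\ge1/4$, then $2\rho_j\le(1-2\delta)^2/2\le1-h(\delta)$, by $t\ge4$ and (3).
- If $1/k\le\delta<1/4$, then $\rho_j\le e^{-2t\delta}$. So $\frac{1-\rho_j}{1+\rho_j}\ge\tanh(t\delta)\ge\min(0.48\,t\delta,\,0.96)$, whereas $h(\delta)\le\min(\delta\log(eN),\,0.82)$.

Hence $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/(N+1)$.

For each $k\le N$, store $2N(N+1)$ independent maps. A given $\mathbf x$ is missed by all maps of its dimension with probability at most $e^{-2N}$. There are at most $2^N$ samples to cover, so all are covered with probability at least $1-2^{-N}$.

The codeword lists $k$, the index of a map, and a preimage $s$. Its length is $k+O(\log N)$. Each tape bit is a parity of at most $t$ bits of $s$ and one table bit. By Lemma 1(a), any $x_i$ is recovered in time $O(Tt)$. ∎

### A.6 Proof of Proposition 1

The Orthogonal Vectors conjecture concerns two sets of $n$ vectors in $\{0,1\}^D$. It states that no randomized algorithm decides in time $n^{2-\Omega(1)}\mathrm{poly}(D)$ whether some vector of the first set and some vector of the second have disjoint supports. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

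Suppose that a scheme as in the proposition exists, with preprocessing time $O(|p|^c)$ for some $c\ge1$. Let $M$ be the largest power of two not exceeding $n^{1/c}$. Split the first set into batches of $M$ vectors, repeating vectors if necessary.

For each batch, form the uniform mixture of $M$ product distributions, where the component for a vector $a$ is uniform over the vectors disjoint from $a$. This is a structured-decomposable PC of size $O(MD)$. It has $p(b)>0$ exactly when $b$ is disjoint from some vector in the batch.

All its probabilities are multiples of $2^{-D}/M$, and arithmetic decoding is monotone in the lexicographic order. Binary search with $O(D+\log M)$ decoder calls therefore decides whether $p(b)>0$. Doing this for every batch and every $b$ in the second set takes time
$$\frac nM\big(M^c+nM^{1-\delta}\log n\big)\,\mathrm{poly}(D)=n^{2-\Omega(1)}\,\mathrm{poly}(D),$$
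which contradicts the conjecture. ∎
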